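# The Price of a Parent under the Bayesian and Minimum Description Length Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Quality measures for probabilistic networks are often tested by drawing the probability tables of a network at random, sampling a database, and trying to recover the structure from the database and the ordering of the variables. We determine how fast the number of cases needed in this experiment grows with the maximal number $k$ of parents, for binary variables and the worst structure. For the Bayesian measure of Cooper and Herskovits, each parent multiplies this number by $e^{1-\pi^2/16}\approx1.467$, and no method does better. For the minimum description length (MDL) measure the factor is $2e^{3/4-\pi^2/16}\approx2.285$. So the Bayesian measure recovers a structure exactly from a database that is exponentially smaller than its largest table, while the MDL measure can need more than the square of that number of cases. We also show that about $2^{k/2}$ cases let the Bayesian measure direct a reversible arc whose end points have $k$ common parents.

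## 1 Introduction

A probabilistic network stores one distribution for every instantiation of every parent set. A binary variable with $k$ parents thus has a table with $2^k$ entries. One would expect that these parents cannot be identified until the database is large enough to fill in a fair part of the table.

Bouckaert [2] compared two measures for selecting a network structure: the Bayesian measure of Cooper and Herskovits [6] and the MDL measure. He showed that, for a fixed network and a growing database, the MDL measure approximates the logarithm of the Bayesian measure up to a bounded error. He then tested both on binary networks with uniformly random tables and a known ordering. With the MDL measure, more arcs were missed at every database size tried. This suggests the question of how many more cases the MDL measure needs, in this experiment, to catch up.

In this paper, we answer the question for large parent sets. Let

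$$\beta=e^{1-\pi^2/16}\approx1.4669,\qquad \mu=2e^{3/4-\pi^2/16}\approx2.2848 .$$

Consider structures with $n$ variables and at most $k$ parents per variable. For every $b>\beta$, a database of $b^k\,\mathrm{poly}(n)$ cases makes the true structure, with high probability, the unique maximizer of the Bayesian measure among all structures that obey the ordering. No method works with a base below $\beta$. The MDL measure needs base $\mu$ to prefer the true structure to a given rival, and every larger base suffices. No assumption is made on the strength of the arcs.

The closest earlier result is in [3]. There it is shown that the MDL measure never selects $\log_2N$ or more parents from $N\ge10$ cases, whereas on specially constructed databases the Bayesian measure selects $N/2$. This gives the lower bound $2^k$ for the MDL measure, but does not tell whether large parent sets selected by the Bayesian measure are correct.

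Later work mostly concerns fixed tables and an unknown ordering. The number of cases needed to approximate the distribution is bounded in [8, 5]. Zuk, Margel and Domany [14] bound the probability that the MDL measure prefers one given wrong structure, in terms of the smallest table entry and the weakest arc, and they ask for bounds covering all wrong structures together. Brenner and Sontag [4] obtain such bounds for a modified measure. Their bounds contain the inverse probability of the rarest instantiation of $k$ variables, which is at least $2^k$. The lower bounds of [10] are of order about $k\log n$. Coincidences between cases are a known means of testing distributions with few observations [13], and about $2^{k/2}n$ cases suffice to test whether a network is far from a product distribution [1], but such a test yields no structure. We know of no earlier result giving exact recovery with a base below 2, or the exact base for either measure.

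Section 2 fixes notation. Section 3 studies the pairs of cases from which both constants arise. The Bayesian measure is treated in Section 4. In Section 5, we treat the MDL measure, compare the two, and consider arc reversal. Section 6 contains conclusions.

## 2 Preliminaries

Let $x_1,\ldots,x_n$, $n\ge2$, be binary variables. A *network structure* is a directed acyclic graph on these variables. It is *ordered* if every arc points from a lower to a higher index. The *predecessors* of $x_i$ are $x_1,\ldots,x_{i-1}$. A *table* for a variable $x$ with parent set $R$ gives, for each instantiation of $R$, a *bias*: the probability that $x=1$.

A database $D$ is *generated from* a structure $G$ if all biases are drawn independently and uniformly from $[0,1]$, and $D$ consists of $N$ independent cases from the resulting network. Unless stated otherwise, probabilities refer to both steps. Logarithms are natural.

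An *$R$-cell* is the set of cases in $D$ that have a given instantiation of $R$. Fix a variable $x\notin R$, and let $N_{ua}$ be the number of cases with $R=u$ and $x=a$. For a table $\phi$, let $P_\phi$ be the probability of the column of $x$ in $D$, given the columns of $R$. Put

$$P_R=\int P_\phi\,d\phi=\prod_u\frac{N_{u0}!\,N_{u1}!}{(N_{u0}+N_{u1}+1)!},\qquad \hat P_R=\max_\phi P_\phi,\qquad L_R=\log\hat P_R-2^{|R|-1}\log N .$$

We take the prior distribution on structures to be uniform and omit it. The *Bayesian measure* of a structure $G$ is the product, over all variables, of $P_R$ with $R$ the parent set. It equals the probability $P(D\mid G)$ of generating $D$ from $G$ [6]. The *MDL measure* is the corresponding sum of the terms $L_R$.

The *affinity* of two distributions is $A(P,Q)=\sum\sqrt{PQ}$. It is multiplicative for product distributions, and it does not decrease when the outcome is replaced by a function of the outcome. Markov's inequality gives

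$$P(Q\ge e^{-\tau}P)\le e^{\tau/2}A(P,Q).\tag{1}$$

We use Chernoff's bound: a sum of independent indicators with mean $\Lambda$ is below $\Lambda/2$ with probability at most $e^{-\Lambda/8}$. We also use Hoeffding's bounds [11]. If $\hat p$ is the average of $j$ independent bits, not necessarily with equal biases, and $p=\mathrm E\hat p$, then

$$\Pr\big(j\,\mathrm{KL}(\hat p\,\|\,p)\ge\tau\big)\le2e^{-\tau},\qquad \mathrm E\,e^{\lambda j(\hat p-p)}\le e^{j\lambda^2/8}.\tag{2}$$

Here $\mathrm{KL}(\hat p\,\|\,p)\ge2(\hat p-p)^2$ is the divergence between two coins.

Finally, we sometimes colour some cases *red* and some others *blue*, without looking at them. The two numbers of cases are independent Poisson variables with mean $N/4$. The database is large enough for this except with probability $e^{-\Omega(N)}$, which is negligible in all bounds below. Given the tables, the numbers of red and blue cases in disjoint events are then independent. An event of probability $p$ contains a case of a given colour with probability

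$$1-e^{-Np/4}\ge\tfrac15\min(1,Np).\tag{3}$$

## 3 Twin Cases in Random Networks

Adding a variable $z$ to a parent set $T$ changes the cells only if two cases agree on $T$ and differ on $z$. We call such cases *twins*. In this section, we determine how rare twins can be.

### 3.1 The Two Constants

**Lemma 3.1** *Let $\xi$ and $\xi'$ be independent and uniform on $[0,1]$. Then,*

$$\mathrm E\log\big(\xi\xi'+(1-\xi)(1-\xi')\big)=-2\log\beta,\qquad \mathrm E\log\Big(\sqrt{\xi\xi'}+\sqrt{(1-\xi)(1-\xi')}\Big)=-\log\frac\mu2 .$$

**Proof:** The first argument equals $\frac12\big(1+(2\xi-1)(2\xi'-1)\big)$. Expanding the logarithm gives the expectation

$$-\log2-\sum_{j\ge1}\frac1{2j(2j+1)^2}=-\log2-\sum_{j\ge1}\Big(\frac1{2j}-\frac1{2j+1}-\frac1{(2j+1)^2}\Big)=\frac{\pi^2}8-2 .$$

For the second, write $\xi=\sin^2(\alpha/2)$, where $\alpha$ has density $\frac12\sin\alpha$ on $[0,\pi]$, and likewise for $\xi'$. The argument becomes $\cos(\gamma/2)$ with $\gamma=\alpha-\alpha'$. The Fourier series

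$$\log\cos(\gamma/2)=-\log2-\sum_{j\ge1}\frac{(-1)^j}{j}\cos j\gamma$$

converges in $L^2(-\pi,\pi)$ and $\gamma$ has a bounded density, so we may take expectations termwise. The value of $\mathrm E\cos j\gamma=|\mathrm Ee^{ij\alpha}|^2$ is $\pi^2/16$ for $j=1$, zero for other odd $j$, and $(j^2-1)^{-2}$ for even $j$. Moreover,

$$\frac1{j(j^2-1)^2}=\frac1j-\frac12\Big(\frac1{j-1}+\frac1{j+1}\Big)+\frac14\Big(\frac1{(j-1)^2}-\frac1{(j+1)^2}\Big),$$

which sums to $\frac34-\log2$ over even $j$. So the expectation is $\pi^2/16-\frac34$. □

### 3.2 The Supply of Twins

For a set $T$ and a variable $z\notin T$, write $p_a(u)=P(T=u,z=a)$ for the probabilities in the network. They depend on the random tables. Let

$$\mathrm{err}(z\mid T)=\sum_u\min\big(p_0(u),p_1(u)\big).$$

This is the least probability of error in guessing $z$ from $T$. The following lemma holds for every structure, however the variables of $T$ are connected through the rest of the network.

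**Lemma 3.2** *Let $G$ be an ordered structure with uniformly random tables. Let $z\notin T$ and $s\ge2$. In the following statements, $C_0$ is a constant that depends only on $c$.*

*(a) Let $c>\mu/2$, and let at most $k$ members of $T$ come after $z$. Then, with probability at least $1-1/s$, we have $\mathrm{err}(z\mid T)\ge c^{-k}s^{-C_0}$.*

*(b) Let $c>\beta$, let $C_0\log s\le|T|\le k$, and let $N\ge c^ks^{C_0}$. Then, with probability at least $1-1/s$, there are weights $\omega(u)\ge0$ with sum at least $\frac12$ such that, for all $u$,*

$$\min(1,Np_0(u))\cdot\min(1,Np_1(u))\ge s\,\omega(u).$$

**Proof:** Put $\lambda=\frac12$ for (a) and $\lambda=1$ for (b). For (a), add all predecessors of $z$ to $T$; this cannot increase $\mathrm{err}(z\mid T)$.

Fix the tables, and build two assignments $X$ and $X'$ one variable at a time. At variable $y$, let $\theta_y$ and $\theta_y'$ be the distributions that the table of $y$ prescribes for the parent values in $X$ and in $X'$.

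- If $y=z$, set $X_z=0$ and $X'_z=1$.
- If $y\in T$, give both the value $a$ with probability $\nu_y(a)=(\theta_y(a)\theta'_y(a))^\lambda/Z_y$, where $Z_y$ normalizes.
- Otherwise, draw $X_y$ and $X_y'$ independently from $\theta_y$ and $\theta_y'$.

Let $Q$ be the resulting distribution, and put

$$V=\prod_{y\in T}\nu_y(X_y),\qquad W=\prod_{y\in T\cup\{z\}}\theta_y(X_y),\qquad W'=\prod_{y\in T\cup\{z\}}\theta'_y(X'_y).$$

For a number $M$ chosen below, let $\Gamma$ be the event that $V\le MW$ and $V\le MW'$. For (b), we also require $V\le M^2WW'$ and $V\le1/s$. Let $\omega(u)=Q(\Gamma,\ X_T=u)$.

Let $\mathrm E_u$ denote expectation when the values on $T$ are set to $u$ instead of being drawn, as in likelihood weighting [9]. Under $\mathrm E_u$, the assignments $X$ and $X'$ are independent, and

$$\mathrm E_uW=p_0(u),\qquad \mathrm E_uW'=p_1(u),\qquad \mathrm E_u[V1_\Gamma]=\omega(u).$$

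Hence $\omega(u)\le M\min(p_0(u),p_1(u))$. For (b), also $\omega(u)\le M^2p_0(u)p_1(u)$ and $\omega(u)\le1/s$. So, if $Q(\Gamma)\ge\frac12$, then $\mathrm{err}(z\mid T)\ge1/(2M)$, and in (b) the conclusion holds for all $N\ge sM$. It remains to show that $Q(\Gamma)\ge\frac12$ with probability at least $1-1/s$, for some $M=c^ks^{O(1)}$.

Now average over the tables, drawing each one when it is first needed. Given everything before $y$, the pair $(\theta_y(1),\theta_y'(1))$ is distributed as $(\xi,\xi)$ if the parent values in $X$ and $X'$ agree, and as $(\xi,\xi')$ otherwise. For $y\in T$, abbreviate $\nu_y(X_y),\theta_y(X_y),\theta'_y(X_y)$ by $\nu,\theta,\theta'$. In both situations, symmetry gives

$$\mathrm E\log\frac\nu\theta=\mathrm E\log\frac\nu{\theta'}=\frac12\,\mathrm E\log\frac{\nu^2}{\theta\theta'} .\tag{4}$$

For (a), expression (4) equals $-\mathrm E\log Z_y$. This is $0$ in the first situation and, by Lemma 3.1, $\log(\mu/2)$ in the second. Before $z$ the two assignments coincide, so there $\nu=\theta=\theta'$.

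For (b), we have $\mathrm E\log(\nu/(\theta\theta'))=-\mathrm E\log Z_y$. This is $2\log\beta$ in the second situation. It is no larger in the first, as is seen by taking expected logarithms in the Cauchy–Schwarz inequality $\langle\theta_y,\theta_y'\rangle^2\le\langle\theta_y,\theta_y\rangle\langle\theta_y',\theta_y'\rangle$ for independent $\theta_y,\theta_y'$. Since $\nu\le1$, expression (4) is at most $\log\beta$.

Let $F$ be one of the factors $\nu/\theta$, $\nu/\theta'$ and $\nu/(\theta\theta')$. Given the past, $F$ has one of two fixed distributions. Both have a finite moment of order $\frac14$, because $F\le1/(\min_a\theta_y(a)\min_a\theta'_y(a))$. Thus $\mathrm EF^\sigma=1+\sigma\mathrm E\log F+o(\sigma)$ as $\sigma\downarrow0$. We can therefore fix $\sigma\in(0,\frac14]$, depending only on $c$, such that $\mathrm EF^\sigma\le c^\sigma$ for the first two factors and, in (b), $\mathrm EF^\sigma\le c^{2\sigma}$ for the third. The variable $z$ contributes a factor whose moment of order $\sigma$ is at most $\mathrm E\xi^{-1/2}=2$. By successive conditioning,

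$$\mathrm E(V/W)^\sigma\le2c^{\sigma k},\qquad\mathrm E(V/W')^\sigma\le2c^{\sigma k},\qquad\text{and in (b)}\quad\mathrm E\big(V/(WW')\big)^\sigma\le2c^{2\sigma k}.$$

In the same way, $\mathrm EV\le\kappa^{|T|}$ for an absolute constant $\kappa<1$.

Take $M=c^k(16s)^{1/\sigma}$. By Markov's inequality, each of the at most four conditions in $\Gamma$ fails with probability at most $1/(8s)$; for the condition $V\le1/s$ we use $|T|\ge C_0\log s$. So $1-Q(\Gamma)$ has mean at most $1/(2s)$ over the tables, and exceeds $\frac12$ with probability at most $1/s$. □

## 4 Learning with the Bayesian Measure

Fix a variable $x$ and the columns of its predecessors. For each set $R$ of predecessors, $P_R$ is then a distribution on the column of $x$, and the true parent set $S$ gives the true distribution. By (1), the probability that $R$ does at least as well as $S$ is at most $A(P_S,P_R)$.

### 4.1 Comparing Two Parent Sets

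**Lemma 4.1** *Let $R$ and $S$ be any two sets of predecessors of $x$.*

*(a) Let $j$ different $S$-cells each contain a red and a blue case, and select one such pair from each. If no $R$-cell contains selected cases of both colours, then $A(P_S,P_R)\le0.99^j$. If all selected cases lie in one $R$-cell, then $A(P_S,P_R)\le(2j+1)\,0.99^j$.*

*(b) Let $2r$ disjoint groups of $m$ cases be arranged in $r$ pairs. Let each pair lie in one $S$-cell and each group in one $R$-cell. If the pairs, regarded as edges between $R$-cells, form a forest, then $A(P_S,P_R)\le(3m^{-1/4})^r$.*

**Proof:** (a) Retain only the values of $x$ in the selected cases. Under $P_S$ the pairs are independent. Each is $00$ or $11$ with probability $\frac13$ each, and $01$ or $10$ with probability $\frac16$ each. Regard $\sqrt{P_S}$ as a matrix indexed by the red values and the blue values. It is the $j$th tensor power of a $2\times2$ matrix with spectral norm $3^{-1/2}+6^{-1/2}<0.99$. Square roots of distributions are unit vectors, so $A(P_S,Q)\le0.99^j$ whenever the red values are independent of the blue values under $Q$ (compare [12]). This proves the first claim.

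In the second claim, $P_R$ is at most the maximum likelihood of a single bias. So it is at most the sum of the $2j+1$ product distributions with biases $i/(2j)$, $i=0,\ldots,2j$. Now use subadditivity of the square root.

(b) Let $K_i$ and $K_i'$ count the ones in the two groups of pair $i$, and let $g=\exp\big(m^{-1/2}\sum_i|K_i-K_i'|\big)$. By the Cauchy–Schwarz inequality,

$$A(P_S,P_R)^2\le\mathrm E_{P_S}[g]\cdot\mathrm E_{P_R}[1/g].$$

Under $P_S$, given the table, all cases are independent and paired groups have the same bias. So (2) and $e^{|v|}\le e^v+e^{-v}$ give $\mathrm E_{P_S}[g]\le(2e^{1/4})^r\le3^r$.

Under $P_R$, consider a leaf of the forest. The count of its group is uniform on $\{0,\ldots,m\}$ and independent of all other counts. Averaging over it removes one pair and gives a factor of at most $(1+2\sqrt m)/(m+1)\le3/\sqrt m$. By induction, $\mathrm E_{P_R}[1/g]\le(3/\sqrt m)^r$. □

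### 4.2 A Sufficient Number of Cases

**Theorem 4.1** *Let $b>\beta$. There is a constant $C$ with the following property. Let $G$ be an ordered structure on $n$ variables with at most $k$ parents per variable. Let $0<\delta<1$, and let $D$ be generated from $G$ with*

$$N\ge b^k(n/\delta)^C .$$

*Then, with probability at least $1-\delta$, the Bayesian measure of $G$ exceeds that of every other ordered structure.*

**Proof:** Fix a variable $x$ with parent set $S$, and put $d=|S|$. Let $t\ge n$. We show that, for $N\ge b^kt^C$, the probability that $P_R\ge P_S$ for some set of predecessors $R\ne S$ is $O(1/t)$. All constants depend only on $b$, and we may assume that $t$ is large. The theorem follows, with a larger $C$, by taking for $t$ a large multiple of $n/\delta$ and summing over $x$. Note that there are at most $2^t$ sets $R$.

*Large parent sets.* Suppose that $d-1\ge C_0\log(t^4)$, with $C_0$ from Lemma 3.2(b) for $c=b$. For every predecessor $z$ of $x$, apply that lemma with $T=S\setminus\{z\}$ and $s=t^4$. Fix tables for the predecessors such that all these applications succeed; this excludes probability at most $t^{-3}$.

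For given $z$, call an instantiation $u$ of $T$ *split* if its cell contains a red case with $z=0$ and a blue case with $z=1$. Call it *doubled* if its cell contains a red and a blue case that both have the value $a$ of $z$ maximizing $p_a(u)$. By (3), each of these events has probability at least $t^4\omega(u)/25$. Events for different $u$ are independent.

Put $j=\lfloor t^2/200\rfloor$ and consider $R\ne S$. In each case below we count independent events whose probabilities sum to at least $t^2/100$. So at least $j$ of them occur, except with probability $e^{-t^2/800}$.

If $R\not\subseteq S$, take $z\in R\setminus S$, so that $T=S$. At least $j$ instantiations are split. The resulting red and blue cases differ on $z$, so they share no $R$-cell. The first claim of Lemma 4.1(a) applies.

If $R\subset S$, take $z\in S\setminus R$. For an instantiation $v$ of $R$, let $\omega(v)$ be the total weight of its extensions to $T$. There are two possibilities.

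- Some $v$ has $\omega(v)\ge t^{-2}$. Then at least $j$ extensions of $v$ are doubled. They give pairs in $j$ different $S$-cells, all within one $R$-cell. The second claim of Lemma 4.1(a) applies.
- Every $v$ has $\omega(v)<t^{-2}$. The probability that $v$ has a split extension is at least $1-e^{-t^2\omega(v)/25}\ge t^2\omega(v)/50$. So at least $j$ different $R$-cells contain a red case with $z=0$ and a blue case with $z=1$. The first claim of Lemma 4.1(a) applies with $R$ and $S$ interchanged.

So $R$ does at least as well as $S$ with probability at most $e^{-t^2/800}+(2j+1)\,0.99^j$. Summed over $2^t$ sets, this is $O(1/t)$.

*Small parent sets.* In the remaining case, $2^d\le t^{O(1)}$. For each predecessor $z$ of $x$, let $T_z$ consist of $S\setminus\{z\}$ and all predecessors of $z$. Apply Lemma 3.2(a) with $c=2$ and $s=t^2$. Except with probability $1/t$, we have

$$\mathrm{err}(z\mid T_z)\ge\varepsilon\quad\text{for all such }z,\tag{5}$$

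where $\varepsilon=2^{-d}t^{-2C_0}$ and $C_0$ is now the constant of that application. Fix such tables for the predecessors. Put

$$h=2^dt,\qquad m=h^8,\qquad \eta=\varepsilon/(10\cdot2^dm).$$

For $C$ large enough, $N\ge2nm/\eta$. Call an instantiation of a set of predecessors *heavy* if its probability is at least $\eta$, and *light* otherwise. Except with probability $3^ne^{-nm/4}$, every heavy instantiation occurs at least $nm$ times. Except with probability $2/t$, every bias in the table of $x$ is at distance at least $1/h$ from $\frac12$; call such a table *good*. We divide the sets $R\ne S$ into two kinds.

First, suppose that the light instantiations of $R\cup S$ have total probability at least $\varepsilon$. By (3), the expected number of them that occur among the red cases is at least $\varepsilon/(5\eta)=2^{d+1}m$. So at least $2^dm$ occur, except with probability $e^{-m/4}$. Then some $S$-cell contains $m$ cases from different $R$-cells.

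Under $P_R$, the values of $x$ in these cases are independent fair bits. Let $E$ be the event that their average is within $1/(2h)$ of $\frac12$. By (2), the probability that the table is good and $E$ occurs is at most $2e^{-h^6/2}$. Also,

$$P_S(\text{not }E,\ P_R\ge P_S)\le P_R(\text{not }E)\le2e^{-h^6/2}.$$

These bounds sum to $O(1/t)$ over all $R$ of the first kind.

Second, suppose that the light instantiations of $R\cup S$ have total probability below $\varepsilon$. Then, for every $z\in R\cup S$, two heavy instantiations of $R\cup S$ differ on $z$ and agree on $T_z\cap(R\cup S)$. Otherwise $z$ could be guessed from $T_z$ with errors only on light instantiations, contrary to (5).

Let $r=|R\setminus S|$. If $r\ge1$, take two such instantiations for each $z\in R\setminus S$, and a group of $m$ cases from each. The groups can be chosen disjoint, since each instantiation occurs at least $nm$ times. The pair for $z$ lies in one $S$-cell, and it joins two instantiations of $R$ whose first difference is at $z$. These edges form a forest. Indeed, in a cycle, the earliest variable $z$ that labels an edge would change its value exactly once. So Lemma 4.1(b) gives $A(P_S,P_R)\le(3/h^2)^r$.

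If $r=0$, take one $z\in S\setminus R$. Its two groups lie in one $R$-cell and in different $S$-cells. Lemma 4.1(b) with $R$ and $S$ interchanged gives $A(P_S,P_R)\le3/h^2$.

At most $2^dn^r$ sets have a given value of $r$. So the affinities of the sets of the second kind sum to at most

$$2^d\Big(\frac3{h^2}+\sum_{r\ge1}\Big(\frac{3n}{h^2}\Big)^r\Big)=O(1/t),$$

and (1) completes the proof. □

Note that the rival structures may have parent sets of any size, so $k$ need not be known. Note also that $b$ may be below 2. If $\log n=o(k)$, a variable with $k$ parents then has its parent set identified exactly, although all but an exponentially small fraction of its table was never used in generating $D$.

### 4.3 A Necessary Number of Cases

Let $G_k$ be the structure in which $x_1$ has no parents, $x_2,\ldots,x_k$ each have the single parent $x_1$, and $x_{k+1}$ has the parents $x_1,\ldots,x_k$. Let $H_k$ be $G_k$ without the arc $x_1\to x_{k+1}$. This arc is hard to detect, because the other parents of $x_{k+1}$ nearly determine $x_1$.

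Take $z=x_1$ and $T=\{x_2,\ldots,x_k\}$. Let $\xi_i$ and $\xi_i'$ be the two biases of $x_i$. For $\lambda>0$,

$$\sum_u\big(p_0(u)p_1(u)\big)^\lambda\le\prod_{i=2}^k\Big((\xi_i\xi_i')^\lambda+\big((1-\xi_i)(1-\xi_i')\big)^\lambda\Big).$$

By Lemma 3.1 and the law of large numbers, with probability tending to one,

$$\sum_up_0(u)p_1(u)\le\beta^{-2k}e^{o(k)},\qquad\sum_u\sqrt{p_0(u)p_1(u)}\le(\mu/2)^{-k}e^{o(k)}.\tag{6}$$

**Theorem 4.2** *Let $1<b<\beta$, and let $D$ be generated from $G_k$ with $N\le b^k$. Then, with probability tending to one as $k\to\infty$, the structures $G_k$ and $H_k$ have equal Bayesian measure. For any learning method, the probabilities of recovering $G_k$ and $H_k$ from their respective databases sum to at most $1+o(1)$.*

**Proof:** Given the tables, $D$ contains twins with probability at most $N^2\sum_up_0(u)p_1(u)$. This tends to zero by (6). Without twins, the two parent sets of $x_{k+1}$ have the same nonempty cells, so $P(D\mid G_k)=P(D\mid H_k)$. Hence the total variation distance between these two distributions tends to zero, which gives the last claim. □

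## 5 Learning with the MDL Measure

The Bayesian measure can accept an arc on the evidence of a modest number of twins. The MDL measure charges for all entries of the table, observed or not, and so needs about $2^k$ disjoint pairs of twins.

### 5.1 A Necessary Number of Cases

**Theorem 5.1** *Let $1<b<\mu$, and let $D$ be generated from $G_k$ with $2\le N\le b^k$. Then, with probability tending to one as $k\to\infty$, the MDL measure of $H_k$ exceeds that of $G_k$.*

**Proof:** Let $T$ be as in Section 4.3, and let $S=T\cup\{x_1\}$. The gain $\log\hat P_S-\log\hat P_T$ is $N$ times the empirical mutual information of $x_{k+1}$ and $x_1$ given $T$. So it is at most $N$ times the empirical entropy of $x_1$ given $T$. A $T$-cell in which the values of $x_1$ occur $a$ and $a'$ times, $a\le a'$, contributes to the latter

$$a\log\frac{a+a'}a+a'\log\Big(1+\frac a{a'}\Big)\le a\log(eN).$$

Given the tables, the expectation of $a$ for the cell of $u$ is at most $N\min(p_0(u),p_1(u))\le N\sqrt{p_0(u)p_1(u)}$. By (6) and Markov's inequality, the gain is at most $(2b/\mu)^ke^{o(k)}=o(2^k)$ with probability tending to one. The arc increases the penalty by $2^{k-2}\log N$. □

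The proof uses only that the penalty per parameter is bounded away from zero. So the theorem also holds for the other information criteria of this kind, including Akaike's.

### 5.2 A Sufficient Number of Cases

Call an ordered structure *comparable* with $G$ if the parent set of each variable either is contained in its parent set in $G$ or has more elements than that set.

**Theorem 5.2** *Let $b>\mu$. There is a constant $C$ with the following property. Let $G$ be an ordered structure on $n$ variables with at most $k$ parents per variable, and let $H\ne G$ be any ordered structure. Let $0<\delta<1$, and let $D$ be generated from $G$ with $N\ge b^k(n/\delta)^C$. Then, with probability at least $1-\delta$, the MDL measure of $G$ exceeds that of $H$ and that of every comparable structure other than $G$.*

**Proof:** Let $x$, $S$, $d$ and $t$ be as in the proof of Theorem 4.1, and let $\theta$ be the true table of $x$. Again it suffices to obtain failure probability $O(1/t)$ at $x$ for $N\ge b^kt^C$. Note that $L_S\ge\log P_\theta-2^{d-1}\log N$.

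*Sets with $|R|=r>d$.* Condition on $\theta$ and on the columns of the predecessors. Let $\bar\theta$ be the table for $R$ that gives each $R$-cell the average true bias of its cases. A cell with $j$ cases contributes a factor $\exp(j\,\mathrm{KL}(\hat p\,\|\,p))$ to $\hat P_R/P_{\bar\theta}$, in the notation of (2). By (2), the square root of this factor has mean at most 3. The cells are independent and $\mathrm E(P_{\bar\theta}/P_\theta)^{1/2}\le1$, so the Cauchy–Schwarz inequality gives

$$\mathrm E(\hat P_R/P_\theta)^{1/4}\le(\sqrt3)^{2^r}.$$

If $L_R\ge L_S$, then $\hat P_R/P_\theta\ge N^{2^r/4}$. This has probability at most $(\sqrt3\,N^{-1/16})^{2^r}$. Since $2^r\ge2r$, for $N\ge t^{16}$ the sum over all such $R$ is at most $\sum_{r\ge1}(3n/t^2)^r=O(1/t)$.

*A fixed set $R\ne S$ with $|R|\le d$.* Choose $z\in S\setminus R$, and choose $c$ with $\mu<2c<b$. By Lemma 3.2(a), except with probability $t^{-2}$ we have $\mathrm{err}(z\mid R)\ge\varepsilon$, where $\varepsilon=c^{-d}t^{-2C_0}$. Since $2c<b$, a large enough $C$ ensures that

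$$N\varepsilon\ge2^dt^6\log(N+1)\quad\text{for all }N\ge b^dt^C.\tag{7}$$

The instantiations $u$ of $R$ with $\min(p_0(u),p_1(u))<\varepsilon/2^{d+1}$ contribute less than $\varepsilon/2$ to $\mathrm{err}(z\mid R)$. For all the others, each value of $z$ occurs in the cell at least half as often as expected, except with total probability $2^{d+1}e^{-t^6/16}$. So $D$ contains at least $N\varepsilon/4$ disjoint pairs of cases that agree on $R$ and differ on $z$.

The two cases of a pair lie in different $S$-cells, and $\theta$ is independent of the columns of the predecessors. So their true biases differ by less than $t^{-2}$ with probability at most $2t^{-2}$. By Markov's inequality, except with probability $4t^{-2}$, at least half of the pairs have a difference of $t^{-2}$ or more.

In such a pair, any table $\phi$ for $R$ misses one of the two biases by at least $t^{-2}/2$. Two coins whose biases differ by $\Delta$ have affinity at most $\sqrt{1-\Delta^2}\le e^{-\Delta^2/2}$. Therefore,

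$$A(P_\theta,P_\phi)\le\exp\big(-N\varepsilon/(64t^4)\big).$$

Given the cells, the maximum in $\hat P_R$ is attained in a fixed set of at most $(N+1)^{2^d}$ tables. So, by (1) and (7),

$$\Pr\big(\hat P_R\ge N^{-2^d}P_\theta\big)\le(N+1)^{2^{d+1}}\exp\big(-N\varepsilon/(64t^4)\big)=O(t^{-2}).$$

Outside this event, every $R'\subseteq R$ satisfies $L_{R'}\le\log\hat P_R<L_S$.

The total failure probability for a fixed $R$ is $O(t^{-2})$. Apply this to the $d$ sets $S\setminus\{z\}$, and to the parent set of $x$ in $H$ if it differs from $S$ and has at most $d$ elements. These are at most $t$ sets. □

### 5.3 Comparing the Two Measures

The four theorems together answer the question of Section 1.

**Corollary 5.1** *Let $n=n(k)>k$ with $\log n=o(k)$. Let $N_{\rm Bayes}(k)$ be the least database size from which on the following holds: for every ordered $G$ with at most $k$ parents per variable and every ordered $H\ne G$, the Bayesian measure strictly prefers $G$ to $H$ with probability at least $\frac34$ on a database generated from $G$. Define $N_{\rm MDL}(k)$ likewise. Then,*

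$$\lim_{k\to\infty}N_{\rm Bayes}(k)^{1/k}=e^{1-\pi^2/16},\qquad\lim_{k\to\infty}N_{\rm MDL}(k)^{1/k}=2e^{3/4-\pi^2/16}.$$

**Proof:** The upper bounds follow from Theorems 4.1 and 5.2. The lower bounds follow from Theorems 4.2 and 5.1 after adding isolated variables to $G_k$ and $H_k$. □

So each parent multiplies the ratio of the two database sizes by $\mu/\beta=2e^{-1/4}\approx1.558$. Equivalently, $N_{\rm MDL}$ grows as $N_{\rm Bayes}$ to the power $\log\mu/\log\beta\approx2.16$. This does not conflict with the approximation theorem of [2], which keeps the structure fixed and requires every instantiation of every parent set to occur.

### 5.4 Reversing an Arc

Let $y$ have parent set $T$, and let $x$ have parent set $T\cup\{y\}$. Reversing the arc $y\to x$ changes neither the independency model nor the MDL measure, but it may change the Bayesian measure; in [2] this is counted against the Bayesian measure. That such an asymmetry can carry information about direction is known [7]. In the present experiment, we can tell how many cases it takes. Here no ordering is given to the learner.

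**Theorem 5.3** *Let $G$ contain such an arc $y\to x$ with $|T|=k$, and let $H$ result from reversing it. Let $D$ be generated from $G$, and let $k\to\infty$. If $N2^{-k/2}\to\infty$, then the Bayesian measure prefers $G$ to $H$ with probability tending to one, uniformly in $G$. If $N2^{-k/2}\to0$, then for suitable $G$ the two have equal Bayesian measure with probability tending to one.*

**Proof:** The columns of $T$ have the same distribution under $G$ and $H$. Let $p(u)=P(T=u)$. Generate two cases in a topological order, averaging over the tables. They agree on the next variable with probability $\frac23$ if they agree on its parents, and with probability $\frac12$ otherwise. So $\mathrm E\sum_up(u)^2\le(2/3)^k$, and $\max_up(u)\to0$ in probability.

Let $\Lambda=\sum_u\min(1,Np(u))^2$. If the instantiations with $p(u)\ge1/N$ have total probability at least $\frac12$, then $\Lambda\ge1/(2\max_up(u))$. Otherwise, the Cauchy–Schwarz inequality gives $\Lambda\ge N^22^{-k}/4$. So, if $N2^{-k/2}\to\infty$, then $\Lambda\to\infty$ in probability. By (3), the same holds for the number of $T$-cells with at least two cases.

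Take one pair from each such cell. Independently for all pairs, the two cases agree on $y$ and differ on $x$ with probability $\frac23\cdot\frac13=\frac29$ under $G$, and with probability $\frac13\cdot\frac12=\frac16$ under $H$. The frequency of this event distinguishes $P(\cdot\mid G)$ from $P(\cdot\mid H)$ with error probability tending to zero. So their affinity tends to zero, and (1) gives the first claim.

For the second claim, give each member of $T$ its own $k$ parents, themselves without parents. Two cases then agree on $T$ with probability $\big(\frac12+\frac16(2/3)^k\big)^k=(1+o(1))2^{-k}$. With probability tending to one, no $T$-cell contains two cases. Both structures then assign probability $4^{-N}$ to the columns of $x$ and $y$, and their other factors coincide. □

## 6 Conclusions

We have determined how the database size needed by two classical quality measures grows with the number of parents, for binary networks with uniformly random tables and a known ordering. The Bayesian measure attains the best possible base $e^{1-\pi^2/16}$, and so identifies large parent sets long before their tables can be estimated. The MDL measure needs base $2e^{3/4-\pi^2/16}$. The same structure is hardest for both: one parent of a variable is the only parent of all its other parents. We have also seen that the preference of the Bayesian measure between two equivalent structures reveals the direction of an arc with many common parents.

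The results concern the measures themselves and not the greedy heuristics K2 and K3, and the polynomial factors have not been optimized. For the Bayesian measure, the upper bound holds against all ordered structures at once. For the MDL measure, it holds against all comparable structures at once and against any one further rival. We have not shown that base $\mu$ suffices simultaneously against all rivals that exchange true parents for false ones. It also remains open whether base $\beta$ suffices when no ordering is given.

## References

[1] A. Bhattacharyya, C.L. Canonne, and J.Q. Yang. Independence testing for bounded degree Bayesian network. arXiv:2204.08690, 2022.

[2] R.R. Bouckaert. Probabilistic network construction using the minimum description length principle. Technical Report RUU-CS-94-27, Utrecht University, 1994.

[3] R.R. Bouckaert. Properties of Bayesian belief network learning algorithms. In *Proceedings Uncertainty in Artificial Intelligence*, 1994. arXiv:1302.6792.

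[4] E. Brenner and D. Sontag. SparsityBoost: a new scoring function for learning Bayesian network structure. In *Proceedings Uncertainty in Artificial Intelligence*, 2013. arXiv:1309.6820.

[5] C.L. Canonne, I. Diakonikolas, D.M. Kane, and A. Stewart. Testing Bayesian networks. arXiv:1612.03156, 2016.

[6] G.F. Cooper and E. Herskovits. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9:309–347, 1992.

[7] A. Dhir, S. Power, and M. van der Wilk. Bivariate causal discovery using Bayesian model selection. arXiv:2306.02931, 2023.

[8] N. Friedman and Z. Yakhini. On the sample complexity of learning Bayesian networks. In *Proceedings Uncertainty in Artificial Intelligence*, pages 274–282, 1996.

[9] R. Fung and K.-C. Chang. Weighing and integrating evidence for stochastic simulation in Bayesian networks. In *Proceedings Uncertainty in Artificial Intelligence*, 1989.

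[10] A. Ghoshal and J. Honorio. Information-theoretic limits of Bayesian network structure learning. arXiv:1601.07460, 2016.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[12] A. Lapidoth and C. Pfister. Two measures of dependence. *Entropy*, 21:778, 2019.

[13] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54:4750–4755, 2008.

[14] O. Zuk, S. Margel, and E. Domany. On the number of samples needed to learn the correct structure of a Bayesian network. In *Proceedings Uncertainty in Artificial Intelligence*, 2006. arXiv:1206.6862.
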